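\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\D}{\boldsymbol{P}}
\newcommand{\nt}{{\sim}}
\newcommand{\forbid}{\mathsf{forbid}}
\newcommand{\UA}{\textsf{UA}}
\newcommand{\JU}{\textsf{JU}}
\newcommand{\RD}{\textsf{RD}}
\newcommand{\RE}{\textsf{RE}}
\newcommand{\SE}{\textsf{SE}}
\newcommand{\Sem}{\textsf{S}}

\title{Condensing Rule Updates into Small Disjunctive Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\emph{State condensing} asks for a single logic program with the same atoms and the same models as a given sequence of rule updates. Slota and Leite solved this problem using disjunctive programs with default negation in heads, but their programs can be exponentially larger than the sequence.

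This paper shows that under the update answer set semantics, exponential growth is never necessary. Every sequence of size $m$ over $n$ atoms condenses into such a program of size $n^{O(\log m)}$. Moreover, for every fixed $\varepsilon>0$, the size can be made \emph{polynomial} in $m$ and in the number of models with fewer than $(\log m)^{1+\varepsilon}$ true atoms. Thus, only very small models stand in the way of polynomial condensing. The same bounds hold for the justified update semantics and the refined semantics if $\log m$ is multiplied by the size of the largest strongly connected component of the respective dependency graph. The proofs turn the true atoms of a candidate model into working memory for the minimality check.

Two lower bounds delimit these results. For the update answer set and justified update semantics there is no polynomial bound in $m$ alone, even for a single update. And every condensing operator that satisfies the success postulate under \SE-models, in particular every exception-based one, needs exponential size in the worst case.
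\end{abstract}

\section{Introduction}

A knowledge base written as an answer-set program has to absorb new rules that may contradict the old ones. Semantics based on \emph{causal rejection} resolve such conflicts by setting a rule aside when a more recent rule with the opposite head applies. The foundational ones are the justified update (\JU) semantics \cite{LP97} and the update answer set (\UA) semantics \cite{EFST02}. The refined (\RD) semantics \cite{ABBL05} additionally prevents circular rejections. All of them assign models to the whole \emph{sequence} of programs received so far.

\subsection*{State Condensing}

It is natural to ask for one program that can take the place of the sequence. This program should use no new atoms, its stable models should be the models of the sequence, and it should be possible to update it further. This is the problem of \emph{state condensing} \cite{SL13}.

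Slota and Leite \cite{SL13,SL17} solved it for the \JU- and \UA-semantics in two ways. One solution produces small programs with nested expressions. The other stays within disjunctive programs with default negation in heads, and its output can be exponentially large. They conclude that nested programs are the better way to store the result, and point to translations with new atoms as the way to avoid the explosion. Their work leaves open how large a disjunctive program over the original atoms really has to be.

\subsection*{Succinctness of Logic Programs}

Related results suggest that the answer should be exponential. The standard elimination of nested expressions \cite{LTT99} is exponential, and the polynomial one \cite{PSSTW02} introduces new atoms. Without new atoms, normal programs have no polynomial translation into propositional formulas unless $\mathrm{P}\subseteq\mathrm{NC}^1/\mathrm{poly}$ \cite{LR06}. In the other direction, non-disjunctive programs with double negation need exponential size to express parity \cite{SZ14}. None of these lower bounds applies to disjunctive programs.

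\subsection*{Towards Compact Condensing}

Our starting point is the \RE-models of \cite{SL17}, under which a program can describe an arbitrary set of pairs $(I,J)$ with $I\subseteq J$. A candidate $J$ fails to be stable as soon as one pair with $I\neq J$ belongs to this set. So each true atom of $J$ supplies one bit, its membership in $I$, that can be used to write down a \emph{reason} for discarding $J$. For rule updates the reasons are short. The difficulty is that a program does not know in advance which atoms will be true, so it must find its memory before it can use it. Our main contributions are as follows:

\begin{itemize}
\item We show that the minimality check can simulate $t\geq\log n$ auxiliary variables at polynomial cost, provided that only polynomially many of the intended stable models have fewer than $t^{1+\varepsilon}$ atoms (Theorem~\ref{thm:filter});

\item We deduce that under the \UA-semantics every update sequence condenses into a disjunctive program of quasi-polynomial size. The size is polynomial unless the sequence has superpolynomially many models with fewer than $(\log m)^{1+\varepsilon}$ atoms (Theorem~\ref{thm:main});

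\item We obtain corresponding bounds for the \JU- and \RD-semantics, which depend on the size of the loops in the sequence (also Theorem~\ref{thm:main});

\item We show that the proviso on small models cannot be dropped for \JU{} and \UA{} (Theorem~\ref{thm:lower}), and that the success postulate forces exponential size (Theorem~\ref{thm:success}).
\end{itemize}

Several ingredients have precedents. Using minimality as a universal quantifier is the saturation technique of Eiter and Gottlob \cite{EG95}, which relies on dedicated atoms. Letting the subsets of a solution of logarithmic size index a quantifier is an idea found in \cite{PY96}. Naming a hash function by a few members of an unknown set, and colourings in which every large set sees all colours, come from the \emph{rainbows} of Fiat and Naor \cite{FN93}. The proof of Theorem~\ref{thm:lower} combines a Ramsey argument in the style of Yao \cite{Yao81} with a limit argument in the style of \cite{HJP95}.

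Section~\ref{sec:background} fixes the notation. Section~\ref{sec:refuters} develops the simulation of auxiliary variables and Section~\ref{sec:condensing} applies it to updates. Section~\ref{sec:limits} contains the lower bounds and Section~\ref{sec:conclusion} concludes. The proofs are in the appendices.

\section{Background}\label{sec:background}

\subsection{Logic Programs}

We fix a set $\A$ of $n\geq2$ atoms and an arbitrary linear order on it. Logarithms are binary. A \emph{literal} is an atom $p$ or its default negation $\nt p$, and these two are \emph{complementary}. For a set of literals $S$, we write $S^+$ for the atoms in $S$ and $S^-$ for the atoms whose negation is in $S$.

A \emph{rule} consists of two sets of literals, a head $H$ read as a disjunction and a body $B$ read as a conjunction. A \emph{program} $P$ is a set of rules over $\A$, and $|P|$ is the number of its rules. This is the class of disjunctive programs used for condensing in \cite{SL17}. A rule has at most $4n$ literals, so it suffices to count rules.

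An \emph{interpretation} is a set $J\subseteq\A$. A pair $(I,J)$ with $I\subseteq J\subseteq\A$ \emph{violates} the rule $(H,B)$ if
\[
B^+\subseteq I,\qquad H^+\cap I=\emptyset,\qquad H^-\subseteq J,\qquad B^-\cap J=\emptyset .
\]
It is an \emph{\RE-model} of $P$ if it violates no rule of $P$. An interpretation $J$ is a \emph{model} of $P$ if $(J,J)$ is an \RE-model. It is a \emph{stable model} if, in addition, no $(I,J)$ with $I\subsetneq J$ is an \RE-model. An \emph{\SE-model} is an \RE-model $(I,J)$ such that $J$ is a model. These definitions agree with the usual ones in terms of reducts \cite[Section~3 and Appendix~A]{SL17}.

A \emph{condition} is a conjunction of statements of the forms $p\in I$, $p\notin I$, $p\in J$ and $p\notin J$. Examples are ``$S\subseteq I$'', ``$J=S$'' and ``$S$ consists of the first $|S|$ atoms of $J$'', for a fixed set $S$. Given a condition $C$, put the atoms in its four kinds of statements into $B^+$, $H^+$, $H^-$ and $B^-$, respectively. The resulting rule, denoted by $\forbid(C)$, is violated exactly by the pairs that satisfy $C$. In particular, adding $\forbid(J=S)$ to a program removes $S$ from its stable models and affects no other interpretation.

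\subsection{Rule Updates}

A \emph{dynamic logic program} (DLP) is a finite sequence of programs $\D=\langle P_0,P_1,\dots\rangle$. As in \cite[Section~5]{SL17}, each of its rules has exactly one literal in the head. Copies of a rule in different programs count as different rules. The \emph{size} $m$ of $\D$ is the sum of $n$, the length of $\D$ and the number of occurrences of literals in $\D$.

Let $J$ be an interpretation. A rule of $\D$ is \emph{applicable} if its body is true in $J$, and \emph{false} if it is applicable and its head is not true in $J$. A rule $\pi\in P_i$ is \emph{overridden} by $\sigma\in P_j$ if $j>i$, the two heads are complementary and $\sigma$ is applicable.

\begin{definition}[\JU-, \UA- and \RD-Semantics \cite{LP97,EFST02,ABBL05}]
The \JU-semantics \emph{rejects} the overridden rules. The \UA-semantics rejects the rules that are overridden by a rule that is not itself rejected. In both cases, $J$ is a model of $\D$ if it is a stable model of the rules that are not rejected.

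The \RD-semantics rejects $\pi\in P_i$ if some applicable $\sigma\in P_j$ with $j\geq i$ has the complementary head. The literal $\nt p$ is a \emph{default} if no applicable rule has the head $p$. Then $J$ is an \RD-model of $\D$ if the set $J^*$ of literals true in $J$ is the least set of literals that contains the defaults and is closed under the rules that are not rejected, with literals treated as atoms.
\end{definition}

Our formulation of the \RD-semantics follows \cite{SBL14}. The \JU- and \UA-semantics coincide on DLPs of length two. Throughout, \Sem{} stands for any of the three semantics.

\begin{definition}[Loop Size]
Under \JU, a rule whose head is an atom \emph{depends} on the atoms in $B^+$, and other rules depend on nothing. Under \RD, every rule depends on the atoms in $B^+\cup B^-$. The \emph{dependency graph} on $\A$ has an edge from the atom in the head of each rule to every atom on which the rule depends. The \emph{loop size} $\lambda$ of $\D$ is the number of atoms in the largest strongly connected component of this graph. Under \UA{} we put $\lambda=1$ for every DLP.
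\end{definition}

\section{Refuting Interpretations}\label{sec:refuters}

Unwanted interpretations are usually removed from a program by constraints. In this section we remove them by making them fail the minimality check.

\begin{definition}[Refutation and Product]
A program $R$ \emph{refutes} $J$ if $(I,J)$ is an \RE-model of $R$ for some $I\subsetneq J$. For programs $P$ and $R$ we define
\begin{align*}
P\otimes R&=\{(H\cup H',B\cup B')\mid (H,B)\in P,\ (H',B')\in R\},\\
P\ominus R&=(P\otimes R)\cup\{\forbid((J,J)\text{ violates }\pi)\mid\pi\in P\}.
\end{align*}
\end{definition}

\begin{proposition}\label{prop:product}
The program $P\otimes R$ refutes $J$ if and only if $P$ or $R$ does. The stable models of $P\ominus R$ are the stable models of $P$ that $R$ does not refute.
\end{proposition}
\begin{proof} See Appendix~\ref{app:refuters}. \end{proof}

\begin{example}\label{ex:blowup}
Let $\D_k=\langle\{z.\},U_k\rangle$, where $U_k$ contains, for $1\leq i\leq k$, the rules
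\[
a_i\leftarrow\nt a_i'.\qquad a_i'\leftarrow\nt a_i.\qquad b_i\leftarrow\nt b_i'.\qquad b_i'\leftarrow\nt b_i.\qquad \nt z\leftarrow a_i,b_i.
\]
The disjunctive operators of \cite{SL17} replace the fact $z$ by $2^k$ rules, one for each way of blocking all rules for $\nt z$. In contrast, consider the $k+1$ rules $\forbid(z\in J)$ and $\forbid(\{a_i,b_i\}\subseteq J)$. They refute exactly the non-empty interpretations in which the fact $z$ is false without being overridden.
\end{example}

This deals with one old rule. Taking a product over all old rules would again be exponential, so we let $I$ \emph{select} the rule at fault. We describe such selections by auxiliary variables, and then show how to dispense with them.

\begin{definition}[Filter and Refuter]
A \emph{filter with $t\geq1$ variables} is a set $\Phi$ of classical clauses over $\A$ and new variables $y_1,\dots,y_t$. It \emph{excludes} $J$ if some assignment to the new variables, together with $J$, satisfies all clauses. A program over $\A$ is a \emph{$k$-refuter} for $\Phi$ if it refutes only interpretations that $\Phi$ excludes, and refutes all of those that have at least $k$ atoms.
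\end{definition}

The direct approach stores $y_i$ in the $i$-th atom of $J$. A rule then has to list the first $t$ atoms of $J$.

\begin{proposition}[Positional Refuters]\label{prop:positional}
Every filter $\Phi$ with $t$ variables has a $(t+1)$-refuter with at most $(|\Phi|+1)(n+1)^t$ rules.
\end{proposition}
\begin{proof} See Appendix~\ref{app:refuters}. \end{proof}

To avoid the listing, we let the first two atoms of $I$ name a hash function that maps atoms to the $2t$ literals over the new variables. A literal is regarded as true if $I$ contains a further atom that is mapped to it. A single disjunctive head can test this without knowing which atom it is. From now on we write $q(t)=\lceil 8t\log 2t\rceil$.

\begin{proposition}[Hashing Refuters]\label{prop:hashing}
Every filter $\Phi$ with $t\geq\log n$ variables has a $2q(t)$-refuter with at most $(|\Phi|+1)\,n^4$ rules.
\end{proposition}
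\begin{proof} See Appendix~\ref{app:refuters}. \end{proof}

Small interpretations have too little memory for this. We would like to refute them simply for being small, but they also have too little memory to count their own atoms. The way out is to colour the $r$-element sets of atoms by residues, so that every large interpretation sees all colours. A small one sees only some, so it sees a colour $j$ but not the colour $j+1$. It can therefore name a colour that it lacks by pointing at just $r$ of its atoms.

\begin{proposition}[Refuting Small Interpretations]\label{prop:small}
For every $0<\varepsilon\leq1$ there are integers $r$ and $t_0>r$ with the following property. For all $t\geq\max(t_0,\log n)$, some program with at most $2(n+1)^{2r}$ rules refutes every $J$ with $r<|J|<2q(t)$ and no $J$ with $|J|\geq t^{1+\varepsilon}$.
\end{proposition}
\begin{proof} See Appendix~\ref{app:refuters}. \end{proof}

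Together, these constructions give the main tool of the paper.

\begin{theorem}[Filter Elimination]\label{thm:filter}
Let $P$ be a program, $\Phi$ a filter with $t$ variables, and $\M$ the set of stable models of $P$ that $\Phi$ does not exclude.
\begin{enumerate}
\item[(a)] $\M$ is the set of stable models of a program over $\A$ with at most $(|P|+1)(|\Phi|+1)\,n^{O(t)}$ rules. It can be computed in time polynomial in this bound.
\item[(b)] Let $\varepsilon>0$ and $t\geq\log n$, and let $s$ be the number of members of $\M$ with fewer than $t^{1+\varepsilon}$ atoms. Then $\M$ is the set of stable models of a program over $\A$ with at most $(|P|+1)(|\Phi|+1)(s+1)\,n^c$ rules, where $c$ depends only on $\varepsilon$. For fixed $\varepsilon$, and given these $s$ members, it can be computed in randomised polynomial time with error probability $O(1/n)$.
\end{enumerate}
\end{theorem}
\begin{proof} See Appendix~\ref{app:refuters}. \end{proof}

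The theorem is not specific to updates. For instance, it allows any number of arbitrary formulas to be used as constraints, as long as each is somewhat smaller than the stable models.

\begin{corollary}[Formulas as Constraints]\label{cor:formulas}
Fix $\varepsilon>0$. Let $P$ be a program and $T$ a non-empty finite set of propositional formulas over $\A$, each with at most $g$ subformulas. Suppose that every stable model of $P$ that satisfies $T$ has at least $(g+\lceil\log|T|\rceil+\lceil\log n\rceil)^{1+\varepsilon}$ atoms. Then these are exactly the stable models of a program over $\A$ whose size is polynomial in $|P|$, $|T|$, $g$ and $n$.
\end{corollary}
\begin{proof} See Appendix~\ref{app:refuters}. \end{proof}

\section{Compact State Condensing}\label{sec:condensing}

Under the \UA-semantics, an interpretation can fail to be a model for two reasons. Its atoms may lack a well-founded derivation, which a program of choice rules detects. Or some rule may be false without being overridden, and about $\log m$ bits suffice to name that rule. Under the other two semantics, derivations may use only rules that survive rejection, so a reason must also name one rejecting rule for each atom of a loop.

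\begin{proposition}[Updates as Filters]\label{prop:updates}
Let $\D$ be a DLP of size $m$ and loop size $\lambda$ under \Sem. One can compute in polynomial time a program $P$ with at most $m$ rules and a filter $\Phi$ with $O(m^2)$ clauses and $O(\lambda\log m)$ variables, such that the \Sem-models of $\D$ are the stable models of $P$ that $\Phi$ does not exclude.
\end{proposition}
\begin{proof} See Appendix~\ref{app:condensing}. \end{proof}

This leads to our main result. Recall that $\lambda=1$ for all DLPs under the \UA-semantics.

\begin{theorem}[Compact State Condensing]\label{thm:main}
Let \Sem{} be \UA, \JU{} or \RD, and let $\D$ be a DLP of size $m$ and loop size $\lambda$ under \Sem.
\begin{enumerate}
\item[(a)] The \Sem-models of $\D$ are the stable models of a program over $\A$ with $n^{O(\lambda\log m)}$ rules. It can be computed in time $n^{O(\lambda\log m)}$.
\item[(b)] Let $\varepsilon>0$, and let $s$ be the number of \Sem-models of $\D$ with fewer than $(\lambda\log m)^{1+\varepsilon}$ atoms. The \Sem-models of $\D$ are the stable models of a program over $\A$ with at most $(s+1)\,m^c$ rules, where $c$ depends only on $\varepsilon$. For fixed $\varepsilon$, and given these $s$ models, it can be computed in randomised polynomial time with error probability $O(1/n)$.
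\end{enumerate}
\end{theorem}
\begin{proof} See Appendix~\ref{app:condensing}. \end{proof}

Under \JU, the bounds with $\lambda=1$ apply to every single update and to every DLP without positive cycles. Note also that the exponent in (b) does not depend on $\lambda$. For example, consider DLPs of size polynomial in $n$ whose models make a constant fraction of the atoms true. Under all three semantics they have condensed programs of polynomial size, as long as $\lambda\leq n^{0.99}$.

It remains to allow further updates. As in \cite{SL17}, a binary operator $\oplus$ on programs is extended to DLPs by starting from the empty program and applying $\oplus$ from left to right. The result is denoted by $\bigoplus\D$.

\begin{corollary}[Compact Condensing Operators]\label{cor:operator}
Let $n\geq7$. For each \Sem{} there is a binary operator $\oplus$ on programs over $\A$ such that, for every DLP $\D$, the stable models of $\bigoplus\D$ are the \Sem-models of $\D$ and the size of $\bigoplus\D$ obeys both bounds of Theorem~\ref{thm:main}.
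\end{corollary}
\begin{proof} See Appendix~\ref{app:condensing}. \end{proof}

This last step is only bookkeeping. The operator keeps what it needs for later updates in tautological rules, so it is not syntax-independent.

\section{Limits of State Condensing}\label{sec:limits}

One may suspect that the dependence on small models is an artefact of our construction. It is not: without a proviso, polynomial condensing is impossible. No complexity-theoretic assumption is needed.

\begin{theorem}[No Polynomial Bound]\label{thm:lower}
For every $d$ there are DLPs $\langle P,U\rangle$ of arbitrarily large size $m$ such that every program whose stable models are their \JU-models, or equivalently their \UA-models, has more than $m^d$ rules. Moreover, $P$ consists of facts and the bodies in $U$ have at most two literals.
\end{theorem}
\begin{proof} See Appendix~\ref{app:limits}. \end{proof}

Our second bound locates the source of the exponential growth in \cite{SL17}. The success postulate, called (P1) there, requires that $P\oplus U$ entail $U$. Under the weakest entailment considered there, it says that every \SE-model of $P\oplus U$ is an \SE-model of $U$. The condensing operators of \cite{SL17} satisfy it, as do all exception-based operators, because they retain each rule of $U$ up to its \RE-models.

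\begin{theorem}[The Price of Success]\label{thm:success}
Let $\D_k=\langle\{z.\},U_k\rangle$ be the DLP of size $O(k)$ from Example~\ref{ex:blowup}. Under each of the three semantics, its models are the stable models of a program of size polynomial in $k$. However, every program with these stable models whose \SE-models are \SE-models of $U_k$ has at least $2^k$ rules.
\end{theorem}
\begin{proof} See Appendix~\ref{app:limits}. \end{proof}

Intuitively, the rules of $U_k$ derive every true atom immediately, and so they erase the memory that a refuter needs. The stable models of our programs do satisfy the latest update, but their other \SE-models need not.

\section{Conclusion}\label{sec:conclusion}

We have shown that the worst-case size of a condensed disjunctive program under the \UA-semantics is superpolynomial and at most quasi-polynomial, and that only models of nearly logarithmic size or less can make it superpolynomial. The exponential size of earlier solutions is forced by the success postulate. The method behind the upper bounds applies to disjunctive programs in general: the atoms of a large stable model can do the work of universally quantified auxiliary variables.

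Several questions remain open. First, our bounds for \JU{} and \RD{} give nothing when loops are as large as the models, and we do not know whether exponential size is needed in that case. Second, Theorem~\ref{thm:lower} provides no explicit rate of growth, so a gap to $n^{O(\log m)}$ remains. Refuters are closely related to CNF encodings with few auxiliary variables, for which strong lower bounds are tied to lower bounds for depth-three circuits \cite{EKMS22}. Finally, our polynomial construction is randomised and has a large degree. Explicit and more economical versions would be needed before it could be of practical use.

\appendix

\section{Proofs: Refuting Interpretations}\label{app:refuters}

We repeatedly use that there are at most $(n+1)^j$ sets of at most $j$ atoms.

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:product}}]
A pair violates $(H\cup H',B\cup B')$ if and only if it violates both $(H,B)$ and $(H',B')$. Hence it is an \RE-model of $P\otimes R$ if and only if it is an \RE-model of $P$ or of $R$. This gives the first claim.

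The \RE-models of $P\ominus R$ are those \RE-models $(I,J)$ of $P\otimes R$ for which $J$ is a model of $P$. So $J$ is a stable model of $P\ominus R$ if and only if it is a model of $P$ that is refuted by neither $P$ nor $R$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:positional}}]
Take the rule $\forbid(J=S)$ for every $S$ with fewer than $t$ atoms. In addition, for every set $S=\{p_1<\dots<p_t\}$ and every clause $\gamma\in\Phi$, forbid the conjunction of the following conditions:
\begin{itemize}
\item $S$ consists of the first $t$ atoms of $J$;
\item all literals of $\gamma$ over $\A$ are false in $J$;
\item $p_i\notin I$ whenever $y_i\in\gamma$, and $p_i\in I$ whenever $\neg y_i\in\gamma$.
\end{itemize}
A pair $(I,J)$ is an \RE-model of these rules if and only if $|J|\geq t$ and $\Phi$ is satisfied by $J$ together with the assignment that makes $y_i$ true exactly when the $i$-th atom of $J$ is in $I$. So only excluded interpretations are refuted. If $|J|>t$, then every assignment arises from a proper subset $I$ of $J$, so $J$ is refuted whenever it is excluded.
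\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:hashing}}]
Let $q=q(t)$ and $\Lambda=\{y_1,\neg y_1,\dots,y_t,\neg y_t\}$. For every two-element set $e\subseteq\A$ choose a function $h_e:\A\to\Lambda$, uniformly and independently. We claim that with probability at least $1-n^{-8}$,
\begin{equation}\label{eq:onto}
\text{for all }S,T\subseteq\A\text{ with }|S|=|T|=q\text{ there is }e\subseteq S\text{ with }h_e(T)=\Lambda .
\end{equation}
For fixed $e$ and $T$, the probability of $h_e(T)\neq\Lambda$ is at most $2t\exp(-q/2t)\leq 2t\,(2t)^{-4}\leq1/2$. There are at most $n^{2q}\leq2^{2qt}$ choices of $S$ and $T$. Since $q\geq8t\geq4t+3$, property \eqref{eq:onto} fails with probability at most $2^{2qt-q(q-1)/2}\leq2^{-q}\leq n^{-8}$.

Fix functions that satisfy \eqref{eq:onto}. Let $C_e$ be the condition that $e$ consists of the first two atoms of $I$, and let $\A_e$ be the set of atoms that come after both members of $e$. The refuter consists of the following rules:
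\begin{enumerate}
\item $\forbid(I\subseteq\{p\})$, for every atom $p$;
\item $\forbid(C_e\text{ and }\{u,u'\}\subseteq I)$, for every $e$ and all $u,u'\in\A_e$ such that $h_e(u)$ is the negation of $h_e(u')$;
\item for every $e$ and every $\gamma\in\Phi$, the rule that forbids the following condition: $C_e$ holds, all literals of $\gamma$ over $\A$ are false in $J$, and $u\notin I$ for all $u\in\A_e$ with $h_e(u)\in\gamma$.
\end{enumerate}
There are at most $n+\binom n2(n^2+|\Phi|)\leq(|\Phi|+1)n^4$ of them.

Suppose that $(I,J)$ is an \RE-model. By the first group, $|I|\geq2$, so $C_e$ holds for some $e$. By the second group, the set of literals $h_e(I\cap\A_e)$ is consistent. By the third group, any assignment that extends it satisfies $\Phi$ together with $J$. So $\Phi$ excludes $J$.

Conversely, let $|J|\geq2q$ and let $\alpha$ be an assignment that satisfies $\Phi$ together with $J$. Let $S$ consist of the first $q$ atoms of $J$ and $T$ of the next $q$. Take $e\subseteq S$ from \eqref{eq:onto} and put
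\[
I=e\cup\{u\in T\mid h_e(u)\text{ is true under }\alpha\}.
\]
Then $I\subsetneq J$ because $q>2$. Also, $T\subseteq\A_e$, and $C_{e'}$ holds only for $e'=e$. Clearly, no rule of the first two groups is violated. If all literals of a clause $\gamma$ over $\A$ are false in $J$, then $\gamma$ contains a literal that is true under $\alpha$. This literal equals $h_e(u)$ for some $u\in T$, and then $u\in I$. So no rule of the third group is violated, and $J$ is refuted.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:small}}]
Put $r=\lceil8/\varepsilon\rceil$, $k=2q(t)$, $K=\lceil t^{1+\varepsilon}\rceil$ and $L=k^r$. Since $k=O(t\log t)$ and $K\leq t^2+1$, we can choose $t_0>r$ so that for all $t\geq t_0$,
\[
K/(rk)\geq t^{\varepsilon/2}\qquad\text{and}\qquad Kt+r\ln k-t^4\leq-t .
\]
Give every $r$-element set $S\subseteq\A$ a colour $f(S)\in\mathbb{Z}/L\mathbb{Z}$, uniformly and independently. We say that $J$ \emph{sees} the colours of its $r$-element subsets. As $\binom Kr/L\geq(K/(rk))^r\geq t^4$, the probability that some set of $K$ atoms fails to see some colour is at most
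\[
n^K\,L\,\exp(-t^4)\leq\exp(Kt+r\ln k-t^4)\leq\exp(-t)<1/n .
\]
Fix a colouring in which every set of $K$ atoms sees all colours. The program consists of the rules
\begin{enumerate}
\item $\forbid(I=S)$, for every $S$ with fewer than $r$ atoms;
\item $\forbid(S\subseteq I\text{ and }T\subseteq J)$, for all $r$-element sets $S,T$ with $f(T)=f(S)+1$.
\end{enumerate}
There are at most $2(n+1)^{2r}$ of them.

If $(I,J)$ is an \RE-model, then $I$ contains an $r$-element set $S$, and $J$ does not see $f(S)+1$. Hence $|J|<K$, that is, $|J|<t^{1+\varepsilon}$.

Now let $r<|J|<k$. Then $J$ sees at least one colour and fewer than $k^r=L$ colours. So there is an $r$-element set $S\subsetneq J$ such that $J$ does not see $f(S)+1$. The pair $(S,J)$ violates no rule, so $J$ is refuted.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:filter}}]
(a) Let $R$ be the refuter from Proposition~\ref{prop:positional}. Add to $P\ominus R$ the rule $\forbid(J=S)$ for every $S$ with at most $t$ atoms that $\Phi$ excludes. These sets can be found by trying all $2^t$ assignments. By Proposition~\ref{prop:product}, the set of stable models of the result is $\M$. The bounds on size and time are immediate.

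(b) We may assume that $\varepsilon\leq1$, since decreasing $\varepsilon$ does not increase $s$. Take $r$ and $t_0$ from Proposition~\ref{prop:small}. If $t<t_0$, then (a) suffices. Otherwise, let $R_1$ be the refuter from Proposition~\ref{prop:hashing}. Let $R_2$ be the program from Proposition~\ref{prop:small}, together with $\forbid(J=S)$ for each of the $s$ members $S$ of $\M$ with $|S|<t^{1+\varepsilon}$. Then $R_2$ refutes no member of $\M$, and it refutes every $J\notin\M$ with $r<|J|<2q(t)$. Put
\[
Q=\bigl(P\ominus(R_1\otimes R_2)\bigr)\cup\{\forbid(J=S)\mid |S|\leq r,\ S\notin\M\}.
\]
We apply Proposition~\ref{prop:product}. A member of $\M$ is refuted by neither $R_1$ nor $R_2$, so it is a stable model of $Q$. Every stable model of $Q$ is a stable model of $P$. Finally, let $J\notin\M$ be a stable model of $P$, so that $\Phi$ excludes $J$. If $|J|\geq2q(t)$, then $R_1$ refutes $J$. If $r<|J|<2q(t)$, then $R_2$ does. If $|J|\leq r$, then $J$ is forbidden explicitly. Hence the set of stable models of $Q$ is $\M$.

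We have $|Q|\leq|P|\,(|R_1||R_2|+1)+(n+1)^r$, which gives the size bound. Since $r<t^{1+\varepsilon}$, the $s$ given members determine which sets of at most $r$ atoms belong to $\M$. So $Q$ can be written down in polynomial time once the functions $h_e$ and the colouring $f$ have been drawn. They fail to have the required properties with probability at most $n^{-8}+1/n$.
\end{proof}

In the filters below we use variables with finitely many values, encoded in binary. Unused codes are ruled out by one clause each. An equation $v=u$ is then a conjunction of literals. So the negation of a conjunction of equations and literals is a clause, and so is an implication from an equation to a clause.

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:formulas}}]
Let $v$ range over $T$, and take $g$ further variables that are shared by all formulas. For each $\phi\in T$, use them as labels for the subformulas of $\phi$. Let $v=\phi$ imply the $O(g)$ clauses that define the labels \cite{Tse68}, and the clause which says that the label of $\phi$ is false. This filter excludes exactly the interpretations that do not satisfy $T$. Add $\lceil\log n\rceil$ unused variables and apply Theorem~\ref{thm:filter}(b) with $s=0$.
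\end{proof}

\section{Proofs: Compact State Condensing}\label{app:condensing}

Fix a DLP $\D$. We call $J$ \emph{admissible} if every rule of $\D$ that is false in $J$ is overridden. Let $\D^\circ$ be the program that contains the rule $(p;\nt p\leftarrow B.)$ for every rule $(p\leftarrow B.)$ of $\D$ whose head is an atom.

\begin{lemma}\label{lem:ua}
$J$ is a \UA-model of $\D$ if and only if it is admissible and a stable model of $\D^\circ$.
\end{lemma}
\begin{proof}
In a \UA-model all false rules are rejected, hence overridden. So we may assume that $J$ is admissible.

Let $\pi$ be a false rule whose head is $p$ or $\nt p$. Take an applicable rule $\sigma$ with head $p$ or $\nt p$ from the last program that contains one. Since $\pi$ is overridden, $\sigma$ is more recent than $\pi$. Since $\sigma$ is not overridden, it is not rejected and its head is true. So $\sigma$ rejects $\pi$. Thus all false rules are rejected. Consequently, every rule that rejects another has a true head, and no rule with a true head is rejected.

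Let $I\subseteq J$. If $(I,J)$ violates a rule that is not rejected, then this rule is applicable, so its head is true in $J$. The head must then be an atom $p\in J\setminus I$, and $(I,J)$ violates the corresponding rule of $\D^\circ$. Conversely, suppose that $(I,J)$ violates $(p;\nt p\leftarrow B.)$. Then $p\in J$, so the original rule $(p\leftarrow B.)$ is not rejected, and it is violated too. Hence $J$ is a stable model of the rules that are not rejected if and only if it is a stable model of $\D^\circ$.
\end{proof}

Under \JU{} and \RD, we call a non-empty set $X\subseteq\A$ an \emph{obstruction} for $J$ if:
\begin{itemize}
\item[(O1)] under \JU, $X\subseteq J$; under \RD, every $p\in X$ is in $J$ or is the head of an applicable rule;
\item[(O2)] every applicable rule whose head is a true literal over $X$, and which depends on no atom of $X$, is rejected.
\end{itemize}

\begin{lemma}\label{lem:obstruction}
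$J$ is a \JU-model of $\D$ if and only if it is admissible and has no obstruction under \JU. It is an \RD-model of $\D$ if and only if it has no obstruction under \RD. In both cases, if there is an obstruction, then there is one inside a single strongly connected component.
\end{lemma}
\begin{proof}
Under \JU, admissibility says that $J$ is a model of the rules that are not rejected. Assume this, and let $\emptyset\neq X\subseteq J$. The pair $(J\setminus X,J)$ violates such a rule if and only if the rule is applicable, its head is an atom of $X$ and $B^+\cap X=\emptyset$. So this pair is an \RE-model of those rules exactly when $X$ is an obstruction. The first claim follows.

Let $J$ be an \RD-model and let $X\neq\emptyset$ satisfy (O1). Derive the members of $J^*$ one at a time, and consider the first literal over $X$. By (O1) it is not a default. So it is obtained from a rule that is not rejected and whose body was derived earlier. This rule is applicable and depends on no atom of $X$, so (O2) fails.

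Conversely, suppose that $J$ has no obstruction under \RD. Every default $\nt p$ belongs to $J^*$, as otherwise $\{p\}$ would be an obstruction. Next, suppose that a false rule $\sigma$ with head $p$ or $\nt p$ is not rejected. Then all applicable rules with the complementary head are older than $\sigma$, so $\sigma$ rejects them. Also, $p\in J$ or $p$ is the head of $\sigma$. Again $\{p\}$ would be an obstruction. Hence $J^*$ contains the defaults and is closed under the rules that are not rejected. Let $F\subseteq J^*$ be the least such set. The set of atoms that occur in $J^*\setminus F$ satisfies (O1) and (O2), so it is empty. Thus $J$ is an \RD-model.

For the last claim, let $X$ be an obstruction. Choose a component $Z$ that meets $X$ and from which no other component that meets $X$ is reachable. If a rule with a head over $Z$ depends on no atom of $X\cap Z$, then it depends on no atom of $X$. So $X\cap Z$ is an obstruction.
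\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:updates}}]
We construct two filters. The first, $\Phi_1$, has one variable $v$ that ranges over the rules of $\D$. For each rule $\pi$, its clauses say that $v=\pi$ implies the following: each body literal of $\pi$ is true, the head of $\pi$ is false, and each more recent rule with the complementary head has a false body literal. This takes $O(m^2)$ clauses and $O(\log m)$ binary variables. Clearly, $\Phi_1$ excludes exactly the interpretations that are not admissible. By Lemma~\ref{lem:ua}, $P=\D^\circ$ and $\Phi=\Phi_1$ settle the case of \UA.

The second filter, $\Phi_2$, guesses an obstruction. It has a variable $w$ that ranges over the components, and variables $v_1,\dots,v_\lambda$ that range over the rules of $\D$ and two extra values, \textsf{out} and \textsf{none}. For a component $Z$ with $i$-th atom $p$, write $v(p)$ for $v_i$. A rule $\sigma\in P_j$ is \emph{recent enough} for $\pi\in P_i$ if $j>i$ under \JU, and if $j\geq i$ under \RD. For each $Z$, the clauses say that $w=Z$ implies:
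\begin{enumerate}
\item Not all $p\in Z$ have $v(p)=\textsf{out}$.
\item If $v(p)=\textsf{none}$, then $p\in J$. If $v(p)$ is a rule, then this rule is false in $J$, and its head is $\nt p$ under \JU{} and one of $p$, $\nt p$ under \RD.
\item Let $\pi$ be a rule with head $p$ or $\nt p$, where $p\in Z$, and let $u$ be \textsf{none} or a rule that is not recent enough for $\pi$. Then the following do not hold together: $v(p)=u$, the head and body of $\pi$ are true in $J$, and $v(p')=\textsf{out}$ for all $p'\in Z$ on which $\pi$ depends.
\end{enumerate}
This takes $O(m^2)$ clauses and $O(\lambda\log m)$ binary variables.

Suppose that the clauses hold with $w=Z$, and let $X=\{p\in Z\mid v(p)\neq\textsf{out}\}$. Then $X$ is non-empty by 1 and satisfies (O1) by 2. Let $\pi$ be a rule as in (O2), with its head over $p\in X$. By 3, $v(p)$ is a rule that is recent enough for $\pi$. By 2, it is applicable and its head is complementary to that of $\pi$. So $\pi$ is rejected, and $X$ is an obstruction.

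Conversely, let $X$ be an obstruction inside a component $Z$. Put $w=Z$. For $p\in X$, let $v(p)$ be a most recent false rule with head $p$ or $\nt p$, or \textsf{none} if there is no such rule. Give the remaining $v_i$ the value \textsf{out}. Then 1 holds, 2 follows from (O1), and 3 follows from (O2). By Lemma~\ref{lem:obstruction}, $\Phi_2$ thus excludes exactly the interpretations that have an obstruction.

Let $P=\{p;\nt p.\mid p\in\A\}$, of which every interpretation is a stable model. For \RD, take $\Phi=\Phi_2$. For \JU, take a new variable $y$, add $y$ to every clause of $\Phi_1$ and $\neg y$ to every clause of $\Phi_2$, and let $\Phi$ be the union. It excludes what either filter excludes. Lemma~\ref{lem:obstruction} completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
Take $P$ and $\Phi$ from Proposition~\ref{prop:updates}. By adding unused variables we may assume that their number $t$ satisfies $\log m\leq t=O(\lambda\log m)$. Part (a) follows from Theorem~\ref{thm:filter}(a), because $m\leq n^t$.

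For (b), note that $t\geq\log n$. If $m$ exceeds a constant that depends only on $\varepsilon$, then $t^{1+\varepsilon/2}\leq(\lambda\log m)^{1+\varepsilon}$, and we apply Theorem~\ref{thm:filter}(b) with $\varepsilon/2$. For smaller $m$, part (a) gives a program of bounded size.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:operator}}]
To \emph{reduce} a DLP, delete all but the last copy of each rule, and then delete the empty programs. This preserves the \Sem-models. For \UA{} it follows from Lemma~\ref{lem:ua}. For \JU{} and \RD, a rule has a copy that is not rejected if and only if its last copy is not rejected, and the last copy rejects whatever an earlier copy does. Furthermore, reducing a DLP before appending a program does not change the reduced form of the result.

A reduced DLP has at most $2n4^n$ rules. Encode each rule by the $4n$ characteristic bits of its head and body, and one more bit that marks the first rule of a program. Concatenate these codes in chronological order. Each code is non-zero, so the DLP can be recovered from the positions of the ones. There are at most $m$ ones, and for $n\geq7$ the length is at most $(4n+1)\,2n4^n\leq16^{n-1}$.

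Call a rule \emph{reserved} if it has the first atom of $\A$ in both $H^+$ and $B^+$. Reserved rules are never violated, and there are at least $16^{n-1}$ of them. Number them, and store a reduced DLP in a program by including the $i$-th reserved rule exactly when the $i$-th bit is one. The empty program stores the empty DLP.

Suppose that $Q$ stores a DLP and that the rules of $U$ have one literal in the head. To obtain $Q\oplus U$, append $U$ to the stored DLP and reduce it. Take a program with the fewest rules whose stable models are the \Sem-models of the result. It has no reserved rules. Add those that store the new DLP. On all other arguments define $\oplus$ arbitrarily. By induction, $\bigoplus\D$ stores the reduced form of $\D$. So it has the required stable models, and at most $m$ rules more than any other program with these stable models.
\end{proof}

\section{Proofs: Limits of State Condensing}\label{app:limits}

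We need a fact about binary words. A \emph{factor} of a word is a contiguous part of it. Let $c\geq1$. A word $a'$ is a \emph{$c$-stretch} of $a$ if it is longer than $a$ and every set of at most $c$ positions of $a'$ is covered by some occurrence of $a$ as a subsequence of $a'$.

\begin{lemma}\label{lem:stretch}
For every $c\geq1$, all but finitely many binary words have a $c$-stretch.
\end{lemma}
\begin{proof}
Suppose not. Then the factors of the words without a $c$-stretch form an infinite set that is closed under taking factors. We first apply the standard argument for uniform recurrence (cf.\ \cite{Fur81}). An infinite factor-closed set contains a word of every length. So does the intersection of a chain of such sets, since there are only finitely many words of each length. By Zorn's lemma, our set has a minimal infinite factor-closed subset $\mathcal L$. For $x\in\mathcal L$, the members of $\mathcal L$ that do not contain the factor $x$ form a proper factor-closed subset, so there are only finitely many of them. Hence there is a non-decreasing function $\rho$ with $\rho(d)\geq d$ such that
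\begin{equation}\label{eq:recurrent}
\text{each word in $\mathcal L$ of length $\rho(d)$ has all words in $\mathcal L$ of length at most $d$ as factors.}
\end{equation}
In particular, a word in $\mathcal L$ of length at most $j$ is a subsequence of every word in $\mathcal L$ of length at least $\rho(1)\,j$.

Define $\theta_0=1$, $d_i=(c+1)\theta_i$ and $\theta_{i+1}=\rho(1)\rho(d_i)$, so that the $\theta_i$ increase. Put $\ell=(c+2)\rho(d_{c+1})$ and take $v\in\mathcal L$ of length $\ell$. By \eqref{eq:recurrent}, $v$ occurs near both ends of every sufficiently long member of $\mathcal L$. So there is $v'\in\mathcal L$ that begins and ends with $v$ and has length greater than $(c+1)\rho(1)\ell$. We show that $v'$ is a $c$-stretch of $v$.

Mark at most $c$ positions of $v'$, and also the two virtual positions $0$ and $|v'|+1$. The distances between consecutive marks are called \emph{gaps}. There are at most $c+1$ of them. So for some $i$ with $0\leq i\leq c+1$, no gap lies in the interval $(\theta_i,\theta_{i+1}]$. Call a gap \emph{long} if it exceeds $\theta_{i+1}$. A long gap contains at least $\rho(1)\rho(d_i)$ unmarked positions. Fix a largest gap. It exceeds $\rho(1)\ell\geq\theta_{i+1}$, so it is long and contains at least $\rho(1)\ell$ unmarked positions.

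The long gaps split the marks into at most $c+2$ groups. The real positions from the first to the last mark of a group form a \emph{block}, whose length is at most $c\theta_i+1\leq d_i$. The first block is a possibly empty prefix of $v'$, hence of $v$. Similarly, the last block is a suffix of $v$.

We now embed $v$ into $v'$ so that all blocks are covered. Match the first block with the equal prefix of $v$. Then treat the remaining blocks before the largest gap from left to right. By \eqref{eq:recurrent}, the current block occurs as a factor within the next $\rho(d_i)$ unused letters of $v$. Match it with this occurrence, and embed the unused letters before the occurrence into the long gap that precedes the block. Treat the blocks after the largest gap symmetrically, from right to left, starting at the end of $v$. Each block uses at most $\rho(d_i)$ letters and $\ell\geq(c+2)\rho(d_i)$, so enough unused letters are available at every step. Finally, embed the remaining letters of $v$ into the largest gap.

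So $v'$ is a $c$-stretch of $v$. But $v$ is a factor of some word $uvw$ that has no $c$-stretch, and $uv'w$ is a $c$-stretch of $uvw$. This is a contradiction.
\end{proof}

We use Ramsey's theorem \cite{Ram30} in the following form. For all $k$ and $k'$ there is an $N\geq k'$ such that, whenever the $k$-element subsets of an $N$-element set are coloured with $2^k$ colours, some $k'$-element subset has all its $k$-element subsets of the same colour.

\begin{lemma}\label{lem:threshold}
For every $c\geq1$ there are $k$ and $N$ with the following property. Let $\A_0\subseteq\A$ have $\nu\geq N$ atoms. Suppose that every subset of $\A_0$ with more than $k$ atoms is a stable model of a program $Q$, and that no subset of $\A_0$ with exactly $k$ atoms is. Then $|Q|\geq\frac12(\nu/N)^{c+1}$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:stretch}, choose $k>c$ such that every binary word $a$ of length $k$ has a $c$-stretch $a'$. Fix one for each $a$, let $k'$ be the greatest of their lengths, and take $N$ from Ramsey's theorem. Suppose that $|Q|<\frac12(\nu/N)^{c+1}$.

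The \emph{positive part} of a rule is $B^+\cup H^-$. Call a set \emph{bad} if it is the positive part of a rule of $Q$ and has more than $c$ atoms, or if it is a $k$-element subset of $\A_0$ that is not a model of $Q$. If $(J_1,J_1)$ and $(J_2,J_2)$ violate the same rule, then so does $(J_1\cup J_2,J_1\cup J_2)$. Since all subsets of $\A_0$ with more than $k$ atoms are models, each rule accounts for at most one bad set of the second kind. So there are at most $2|Q|$ bad sets, each with more than $c$ atoms. A random $N$-element subset of $\A_0$ contains a given one with probability at most $(N/\nu)^{c+1}$. Hence some $N$-element set $V\subseteq\A_0$ contains no bad set.

Every $k$-element set $J\subseteq V$ is a model of $Q$ but not a stable model. Choose $I_J\subsetneq J$ such that $(I_J,J)$ is an \RE-model. Colour $J$ by the word whose $i$-th letter is $1$ if the $i$-th atom of $J$ is in $I_J$, and $0$ otherwise. Take a $k'$-element set $V'\subseteq V$ whose $k$-element subsets all have the same colour $a$.

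Choose $J'\subseteq V'$ with $|a'|$ atoms, and let $I'\subseteq J'$ be the set described by the word $a'$ in the same way. The word $a$ contains a $0$ and is a subsequence of $a'$, so $I'\neq J'$. As $|J'|>k$, the set $J'$ is a stable model, so $(I',J')$ violates some rule $\pi\in Q$. The positive part of $\pi$ lies in $J'\subseteq V$, so it has at most $c$ atoms. Cover them by an occurrence of $a$ in $a'$. This gives a $k$-element set $J\subseteq J'$ that contains the positive part of $\pi$ and satisfies $I'\cap J=I_J$.

For the rule $\pi$ we now have $B^+\subseteq I'\cap J=I_J$ and $H^-\subseteq J$. Also, $H^+\cap I_J=\emptyset$ and $B^-\cap J=\emptyset$, because $I_J\subseteq I'$ and $J\subseteq J'$. So $(I_J,J)$ violates $\pi$, contrary to the choice of $I_J$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lower}}]
We may assume that $d$ is a positive integer. Take $k$ and $N$ from Lemma~\ref{lem:threshold} for $c=3d$, and let $\A_0$ be a set of $\nu$ atoms, with $\nu$ large.

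A random function $\A_0\to\{1,\dots,k\}$ is injective on a given $k$-element set with probability $k!/k^k\geq\exp(-k)$. By the union bound, there is a family $\mathcal H$ of $O(\log\nu)$ such functions in which every set of at most $k$ atoms has an injective function, that is, a perfect hash family \cite{FK84}. No function is injective on a larger set.

The alphabet consists of $\A_0$, an atom $z_h$ for each $h\in\mathcal H$, and an atom $x$. Let $P$ consist of the facts $(p.)$ for $p\in\A_0$ and $(z_h.)$ for $h\in\mathcal H$. Let $U$ consist of the rules
\begin{align*}
\nt p&\leftarrow\nt p. &&\text{for }p\in\A_0,\\
\nt z_h&\leftarrow p,p'. &&\text{for }h\in\mathcal H\text{ and distinct }p,p'\in\A_0\text{ with }h(p)=h(p'),\\
x&\leftarrow z_h,\nt x. &&\text{for }h\in\mathcal H.
\end{align*}
Let $\D=\langle P,U\rangle$ and $J\subseteq\A_0$. The facts in $P$ make $J$ a stable model of $\D^\circ$. No rule of $U$ is false in $J$, and each false fact $(p.)$ is overridden. Each fact $(z_h.)$ is false, and it is overridden exactly when $h$ is not injective on $J$. By Lemma~\ref{lem:ua}, $J$ is a \UA-model of $\D$ if and only if $|J|>k$.

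By Lemma~\ref{lem:threshold}, every program whose stable models are the \UA-models of $\D$ has at least $\frac12(\nu/N)^{3d+1}$ rules. The size of $\D$ is $m=O(\nu^2\log\nu)$. So for all large $\nu$ we have $m\leq\nu^3$, and the number of rules exceeds $\nu^{3d}\geq m^d$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:success}}]
Under each semantics, $\D_k$ has loop size at most two. Its models satisfy $U_k$, so they have at least $2k$ atoms. For large $k$, Theorem~\ref{thm:main}(b) thus applies with $\varepsilon=1$ and $s=0$, which gives the first claim.

Call $J$ a \emph{selection} if $z\notin J$ and, for each $i$, it contains exactly one of $a_i,a_i'$ and exactly one of $b_i,b_i'$. Under each semantics, a selection is a model of $\D_k$ if and only if the fact $z$ is rejected, that is, if $\{a_i,b_i\}\subseteq J$ for some $i$.

Let $Q$ be a program whose stable models are the models of $\D_k$ and whose \SE-models are \SE-models of $U_k$. If $J$ is a selection and $I\subsetneq J$, then $(I,J)$ violates the rule of $U_k$ for any atom of $J\setminus I$, so it is not an \SE-model of $Q$. Hence a selection is a model of $Q$ if and only if it is a stable model of $Q$.

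For $S\subseteq\{1,\dots,k\}$, consider the selection
\[
J_S=\{a_i,b_i'\mid i\in S\}\cup\{a_i',b_i\mid i\notin S\}.
\]
It is not a model of $\D_k$, so $(J_S,J_S)$ violates some rule of $Q$. Suppose that the same rule serves two different sets $S$ and $T$, say with $i\in S\setminus T$. Obtain $J$ from $J_S$ by replacing $b_i'$ with $b_i$. Then $J_S\cap J_T\subseteq J\subseteq J_S\cup J_T$, so $(J,J)$ violates this rule as well. But $J$ is a selection that contains $a_i$ and $b_i$, so it is a stable model of $Q$. This contradiction shows that $|Q|\geq2^k$.
\end{proof}

\end{document}
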